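# Channels, Cascades and Skipped Connections: The Exact Denoising Rate of Encoder-Decoder CNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoder-decoder convolutional neural networks (CNNs) can be read as frame expansions that adapt to their input. However, this view does not say how accurate an architecture can be. Here we answer that question for images with a $C^\alpha$ edge in white noise of level $\sigma$. For every $\alpha>1$, the least worst-case mean squared error of $P$ cascaded encoder-decoders with $q$ channels and polylogarithmic depth is
$$\max\{\sigma^{2\alpha/(\alpha+1)},\ \sigma^{r_P}q^{-\lambda_P}\}$$
up to logarithmic factors, with explicit exponents $r_P$ and $\lambda_P$. For $C^2$ edges at the critical resolution, one encoder-decoder that multiplies its channels by 1, 2 or 4 at each pooling has exponent $18/15$, $19/15$ or $20/15$. Only the last, which is the channel count of perfect reconstruction, is optimal. At constant width, successive passes give the exponents $6/5, 32/25, 164/125,\dots$, and no fixed number of passes reaches $4/3$. The gain from cascading depends on skipped connections.

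## 1. Introduction

Encoder-decoder CNNs such as U-Net (Ronneberger et al., 2015) have replaced wavelet and curvelet methods in many imaging problems (Jin et al., 2017). Their design follows a few rules of thumb: double the channels at each pooling, add skipped connections, and cascade several networks if one is not accurate enough (Newell et al., 2016).

However, the classical methods came with a theory that the networks lack. On images with a $C^2$ edge in noise of level $\sigma$, wavelet thresholding has error about $\sigma$, and curvelet thresholding reaches the optimal $\sigma^{4/3}$ (Candès & Donoho, 2002). These exponents measure how much of the geometry of an image each representation can use.

Ye & Sung (2019) showed that an encoder-decoder CNN with ReLU selects, for each input, one of exponentially many convolutional frame expansions. They observed that perfect reconstruction requires exponentially growing channels, and argued that ReLU adaptivity and skipped connections account for the success of networks that do not meet this requirement. Their analysis counts representations. It leaves open what error the representations achieve, and whether adaptivity can make up for missing channels.

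This work determines the error as a function of the architecture, with matching upper and lower bounds. Our findings are as follows.

- The best error of $P$ cascaded encoder-decoders with $q$ channels follows one explicit formula, uniformly in $P$ and $q$.
- A single encoder-decoder of constant width has a better exponent than wavelet thresholding. To be optimal, its pooled path needs as many channels as perfect reconstruction does, down to the scale at which the edge becomes visible. Doubling recovers exactly half of the gap.
- At constant width, every additional pass strictly improves the exponent. The distance to the optimal exponent shrinks by the factor $\alpha/(2\alpha+1)$ per pass.
- Without skipped connections, additional passes give no such improvement once the first encoder reaches that scale.

The proofs are given in the appendices.

## 2. Related Works

Korostelev & Tsybakov (1993) established the minimax rate $\sigma^{2\alpha/(\alpha+1)}$ for images with $C^\alpha$ edges. It is nearly attained by wedgelets for $\alpha\le2$ (Donoho, 1999) and by bandlets in general (Dossal et al., 2011). Maleki et al. (2012) found the exact exponent of one popular method, nonlocal means, and showed that it is suboptimal.

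For neural networks, Imaizumi & Fukumizu (2019) and Kim & Ohn (2026) proved near-minimax rates when a network takes coordinates as input and is fitted to the observed data. These results do not concern a fixed CNN that maps noisy images to clean ones. For such denoisers, Kadkhodaie et al. (2024) measured near-optimal slopes with U-Nets on $80\times80$ images, and Cuvelle-Magar & Mallat (2025) studied a scattering model of this behavior. Design advice points both ways: Ye et al. (2018) and Han & Ye (2018) advocate the frame condition, whereas Celaya et al. (2021) argue that even doubling is unnecessary.

Our proofs build on several known ideas. Cutting a computation into communicating parts goes back to Thompson (1979) and was used for graph networks by Loukas (2020). Bounding statistical information by message length is the basis of distributed estimation (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020). Estimating an edge inside a shrinking band follows Korostelev & Tsybakov (1993) and Castro & Nowak (2008), and a similar hierarchy in the number of rounds occurs for batched bandits (Perchet et al., 2016).

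The distributed bounds do not apply directly to a CNN, because receptive fields overlap and many features cross every cut. Lemmas 9–11 overcome this and give the sharp dependence on the width.

## 3. Encoder-Decoder CNNs

### 3.1. Definition

#### 3.1.1. Basic architecture

An image has $N\times N$ pixels covering $[0,1]^2$, with $N=2^n$. A *cell* of level $l$ is a dyadic square of side $2^l/N$. A feature map of level $l$ assigns a vector of channels to each such cell.

A network of depth $L$ is a sequence of feature maps $\xi^0,\dots,\xi^L$. The input $\xi^0$ and the output $\xi^L$ have level 0 and one channel. A cell of $\xi^k$ may *read* the following cells of earlier maps:

- its $3\times3$ neighborhood at the same level, with zero padding (convolution);
- its four children at the next finer level (pooling);
- its parent at the next coarser level (unpooling).

The map $\xi^k$ is the ReLU of a bias plus a sum of the corresponding convolutions, strided convolutions and transposed convolutions. The *width* is the largest number of channels. The network has *weight bound* $A\ge2$ if the absolute values of the weights and bias of each neuron sum to at most $A$.

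#### 3.1.2. Cascades and skipped connections

The network is an encoder-decoder CNN (E-D CNN) with $P$ *passes* if $\xi^1,\dots,\xi^L$ split into consecutive blocks
$$\mathcal E_1,\mathcal D_1,\dots,\mathcal E_P,\mathcal D_P,$$
where the level is nondecreasing along each encoder $\mathcal E_p$ and nonincreasing along each decoder $\mathcal D_p$. A U-Net has one pass.

A *skipped connection* is a read from any map other than the immediately preceding one. Arbitrary skipped connections are allowed, including those between passes.

### 3.2. The denoising problem

Fix $\alpha>1$ and let $\nu=\lceil\alpha\rceil-1$. Let $\mathcal G^\alpha$ be the set of functions $g:[0,1]\to[\frac14,\frac34]$ with
$$|g'|\le1,\qquad |g^{(\nu)}(x)-g^{(\nu)}(x')|\le|x-x'|^{\alpha-\nu}.$$
The *horizon image* with edge $g$ is $f_g(x,y)=\mathbf 1\{y<g(x)\}$. The network input $Y$ consists of the pixel averages of $f_g+\sigma Z$, where $Z$ is Gaussian white noise. Writing $\bar f_g$ for the pixel averages of $f_g$, the risk of a denoiser $F$ is
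$$\mathcal R(F)=\sup_{g\in\mathcal G^\alpha}N^{-2}\,\mathbb E\|F(Y)-\bar f_g\|_2^2 .$$

Put $r_\infty=2\alpha/(\alpha+1)$. We assume
$$\sigma^{-r_\infty}\le N\le\sigma^{-2}.$$
The first inequality says that pixels are no larger than the best achievable accuracy of the edge. We call the resolution *critical* if $N\le2\sigma^{-r_\infty}$. The second inequality keeps $n$ of order $\log(1/\sigma)$.

Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line, and $\sigma$ is sufficiently small in terms of $\alpha$. We write $a\approx b$ if $n^{-C}\le a/b\le n^C$. A network is *moderate* if $L\le n^4$ and $\log_2A\le n^4$.

## 4. Theoretical Analysis of E-D CNNs

### 4.1. The exact rate

Let $\beta=\alpha/(2\alpha+1)$, and define
$$r_P=\frac{2\alpha}{\alpha+1}-\frac{\alpha-1}{\alpha+1}\beta^P,\qquad \lambda_P=\frac{\alpha}{\alpha+1}-\frac{3\alpha+1}{2\alpha+2}\beta^P,$$
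$$\Delta(P,q)=\max\{\sigma^{r_\infty},\ \sigma^{r_P}q^{-\lambda_P}\}.$$
Equivalently, $r_0=1$, $\lambda_0=-\frac12$, and
$$r_p=\beta(2+r_{p-1}),\qquad\lambda_p=\beta(1+\lambda_{p-1}).\tag{1}$$

**Theorem 1 (Denoising rate of E-D CNNs).** *The following hold for every $P\ge1$.*

*1) Let $F$ be an E-D CNN with $P$ passes, depth $L$ and weight bound $A$. If its maps with cells of side less than $\sigma$ have at most $q$ channels, then*
$$\mathcal R(F)\ge(nL\log_2A)^{-C}\,\Delta(P,q).$$

*2) For every $q\ge C$, there is an E-D CNN $F$ with at most $P$ passes, width at most $q$, depth at most $Cn^3$ and weight bound $N^C$ such that*
$$\mathcal R(F)\le n^C\,\Delta(P,q).$$
*Its only skipped connections are at the pixel level, and it has none if $P=1$.*

Thus the least risk of a moderate network is $\approx\Delta(P,q)$.

The formula has a geometric explanation. If the edge is confined to a band of thickness $\rho$, then summing across the band and smoothing along it locates the edge to accuracy $(\sigma^2\rho)^\beta$. The question is how thin a band the encoder can preserve.

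The edge first becomes visible in cells of side about $\sigma$. Until then, the first encoder knows neither its position nor its direction. It must spend its $q$ channels on a two-dimensional grid, which gives $\rho=\sigma/\sqrt q$. A later encoder knows the direction, and knows the position to some accuracy $u$. It can spend all its channels across the edge, which gives $\rho=u/q$. These two rules produce (1), and part 1 shows that no choice of weights does essentially better.

### 4.2. Links to the frame condition

**Corollary 2.** *Let the resolution be critical and $0\le\theta\le2$. Among moderate one-pass E-D CNNs with at most $n^2\,2^{\theta l}$ channels at level $l$, the least risk is*
$$\approx\sigma^{\,r_1+\frac\theta2(r_\infty-r_1)}.$$

Constant width, doubling and quadrupling correspond to $\theta=0,1,2$. For $\alpha=2$ their exponents are $18/15$, $19/15$ and $20/15$.

A linear pooled path with perfect reconstruction needs $4^l$ channels at level $l$, by counting dimensions. Corollary 2 says that a nonlinear network needs the same growth to be optimal. Skipped connections can restore perfect reconstruction when the pooled path is narrower, but they do not restore the rate. The skipped features reach only nearby pixels, whereas locating an edge requires combining fine detail along a long stretch of it.

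### 4.3. Trading channels for passes

**Corollary 3.** *Fix $P\ge1$ and $\gamma\ge0$. Moderate E-D CNNs with $P$ passes and width $\sigma^{-\gamma+o(1)}$ can attain risk $\sigma^{r_\infty-o(1)}$ if and only if*
$$\gamma\ge\gamma_P:=(r_\infty-r_P)/\lambda_P .$$

For $\alpha=2$ the values are:

| Passes $P$ | 1 | 2 | 3 | limit |
|---|---|---|---|---|
| Exponent $r_P$ at constant width | $6/5$ | $32/25$ | $164/125$ | $4/3$ |
| Gain $\lambda_P$ from width | $1/5$ | $12/25$ | $74/125$ | $2/3$ |
| Required width exponent $\gamma_P$ | $2/3$ | $1/9$ | $4/111$ | $0$ |

In this case, a second pass reduces the required width to its sixth root. Still, $\gamma_P>0$ for all $P$ and all $\alpha>1$, so every fixed cascade needs polynomial width.

At polylogarithmic width, Theorem 1 gives the optimal rate up to logarithms exactly when $\beta^Pn=O(\log n)$. The number of passes that is necessary and sufficient is therefore
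$$(1+o(1))\,\frac{\log\log(1/\sigma)}{\log(2+1/\alpha)}.$$

### 4.4. Role of the skipped connection

**Corollary 4.** *Consider moderate E-D CNNs of width at most $q$, where $q\ge C$, that have no skipped connections and whose first encoder reaches cells of side at least $\sigma$. Their least risk is $\approx\Delta(1,q)$, however many passes are allowed.*

On this image class, skipped connections leave the exponent of one pass unchanged but raise the exponent of a narrow cascade. They let a later encoder measure the input again, in coordinates aligned with the edge found so far.

### 4.5. Beyond ReLU

The lower bound uses only the pattern of connections. Let $w$ be the largest power of two not exceeding $\sigma/n$. Call a map *fine* if its cells have side less than $w$, and *coarse* otherwise.

A *$b$-bit network*, for $b\ge1$, has the connections of Section 3.1 with three changes:

- Each cell of $\xi^0$ is an arbitrary measurable function of its pixel, and each later cell is an arbitrary measurable function of the cells it reads.
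- Each cell of a fine map takes at most $2^b$ values.
- Each cell of a coarse map may also read all earlier coarse maps in full.

**Theorem 5.** *Every $b$-bit network $F$ with $P$ passes and depth $L$ satisfies*
$$\mathcal R(F)\ge(nL)^{-C}\Delta(P,b).$$

At finite precision, the rate therefore cannot be improved by other activations, max pooling, positional encodings or unshared weights. Unlimited width and global attention in the coarse maps do not improve it either.

## 5. Discussion and Conclusion

We determined how the denoising error of an E-D CNN depends on its channels, passes and skipped connections. The result supports both parts of the frame picture of Ye & Sung (2019). Adaptivity alone beats wavelet thresholding, while the channel count of perfect reconstruction is what one pass needs to be optimal. Cascades with skipped connections reduce this requirement at an exactly computable rate.

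The upper bound constructs weights for horizon images, and does not show that training finds them. The lower bound holds for every training method and every larger image class. It does not cover long dilated filters or global operations on fine maps, and it weakens when the depth is a power of $N$.

The statements are also asymptotic. A network that starts with 64 channels and doubles them has at least $4^l$ channels for $l\le6$, so near-optimal measurements on small images are consistent with Corollary 2. The restriction matters at high resolution and strong pixel noise.

## A. Basic Definitions and Lemmas

We write $\mathsf I$ for mutual information and $\mathrm{Ent}$ for entropy, in nats. Let $\mathrm{TV}$ be the total variation distance and $H^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$ the squared Hellinger distance. Both decrease under measurable maps, $\mathrm{TV}\le H$, and $H^2$ is subadditive over product measures.

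Let $\mathbb P,\mathbb P'$ be laws of a pair $(X,V)$, and let $K_X,K'_X$ be the conditional laws of $V$. Then
$$\mathbb E_{\mathbb P}H^2(K_X,K_X')\le4H^2(\mathbb P,\mathbb P'),\qquad \mathbb E_{\mathbb P}\mathrm{TV}(K_X,K'_X)\le2\,\mathrm{TV}(\mathbb P,\mathbb P').\tag{2}$$
Both follow from the triangle inequality, applied to $\mathbb P$, $\mathbb P'$ and the law with the $X$-marginal of $\mathbb P$ and kernel $K'$. If the $X$-marginals agree, then $H^2(\mathbb P,\mathbb P')=\mathbb EH^2(K_X,K'_X)$.

If $P\ge\log_2n$, then $\beta^P\le1/n$, and hence $\Delta(P,q)\le2\sigma^{r_\infty}$. This will allow us to assume
$$2^P\le2n.\tag{3}$$

**Lemma 6.** *Let two Gaussian laws with identity covariance have means at distance $\tau\le C/n$. If $0\le X\le2$, then $\mathbb EX\le2\,\mathbb E'X+N^{-10}$.*

*Proof.* Under the first law, the log likelihood ratio is $\mathcal N(\tau^2/2,\tau^2)$. It exceeds $\log2$ with probability at most $e^{-cn^2}$. ∎

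**Lemma 7.** *Let $V$ be the output of a channel with input $W$. Let $\mathbb P_0,\mathbb P_\mu$ be its laws when $W\sim\mathcal N(0,1)$ and $W\sim\mathcal N(\mu,1)$, where $|\mu|\le1$. With the information computed for $W\sim\mathcal N(0,1)$,*
$$H^2(\mathbb P_0,\mathbb P_\mu)\le4\mu^2\,\mathsf I(V;W)+2\mu^4.$$

*Proof.* Let $X=e^{\mu W-\mu^2/2}$. Since $H^2$ is at most the $\chi^2$ divergence,
$$H^2\le\mathbb E\big(\mathbb E[X-1\mid V]\big)^2\le2\mu^2\,\mathbb E\big(\mathbb E[W\mid V]\big)^2+2\,\mathbb E(X-1-\mu W)^2.$$
The last expectation equals $e^{\mu^2}-1-\mu^2\le\mu^4$. A law with mean $a$ has relative entropy at least $a^2/2$ with respect to $\mathcal N(0,1)$. Therefore $\mathbb E(\mathbb E[W\mid V])^2\le2\,\mathsf I(V;W)$. ∎

**Lemma 8.** *Let $W^1,\dots,W^m$ be standard Gaussian vectors that are jointly Gaussian with covariance $\Gamma\succeq\frac12\mathrm{Id}$. For every finite-valued $V$,*
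$$\sum_s\mathsf I(V;W^s)\le\mathrm{Ent}(V)+\tfrac12\|\Gamma-\mathrm{Id}\|_F^2.$$

*Proof.* Subadditivity of conditional differential entropy gives
$$\sum_s\mathsf I(V;W^s)\le\mathsf I(V;W^1,\dots,W^m)-\tfrac12\log\det\Gamma.$$
Apply $-\log(1+x)\le-x+x^2$, valid for $x\ge-\frac12$, to the eigenvalues of $\Gamma-\mathrm{Id}$. These eigenvalues sum to zero. ∎

## B. Proof of Theorem 5

Throughout the lemmas, fix a $b$-bit network satisfying (3). Cut the image into vertical strips over the intervals $T_j=[jw,(j+1)w)$, and let $Y_j$ be the data in strip $j$.

The *offset* of a fine cell is the number of cells of its map lying horizontally between it and the nearer side of its strip. Coarse cells have offset 0. A cell of offset $d$ reads neighbors whose offsets are within 1 of $d$, children of offset $2d$ or $2d+1$, and a parent of offset $\lfloor d/2\rfloor$. If $d\ge1$, all these cells are fine and lie in the same strip.

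Define the *message* $M_{j,p}$ as the list of values of the fine cells of strip $j$ that have offset less than $4L$ and either

- belong to a map preceding $\mathcal E_p$, or
- belong to $\mathcal E_p$ and have offset at least $2L$.

The *transcript* $\Pi_p$ lists all $M_{j,p'}$ with $p'\le p$. The transcript $\Pi_0$ is empty.

**Lemma 9.** *The transcript $\Pi_p$ determines every cell of offset less than $L$ in the first $p$ passes. Moreover, $M_{j,p}$ is a function of $(Y_j,\Pi_{p-1})$, and the output on strip $j$ is a function of $(Y_j,\Pi_P)$.*

*Proof.* We prove the first claim by induction on $p$, going through the maps in order. Before $\mathcal E_p$, all cells of offset less than $4L$ are known: the fine ones from the messages, and the coarse ones by induction.

In $\mathcal E_p$, a cell of offset less than $2L$ reads only cells of offset less than $4L$. Cells with offset in $[2L,4L)$ are in the messages. So all cells of offset less than $4L$ are known there too.

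In $\mathcal D_p$, every cell of $\xi^k$ with offset less than $2L-k$ is known. Indeed, within $\mathcal D_p$ it reads only equal or coarser levels, at offsets less than $2L-(k-1)$. Before $\mathcal D_p$ it reads only offsets less than $4L$. Since $2L-k\ge L$, the first claim follows.

To compute a cell of $M_{j,p}$, expand it recursively into the cells it reads. Stop at cells of $\xi^0$, and at cells of earlier passes with offset less than $L$, which are known from $\Pi_{p-1}$. Within $\mathcal E_p$, cells read only equal or finer levels, so the offset falls by at most one per step. Hence only cells of offset at least $L$ are ever expanded, and the recursion stays in strip $j$. The same recursion computes the output from $Y_j$ and $\Pi_P$. ∎

It follows that each event $\{\Pi_p=\pi\}$ has the product form
$$\{\Pi_p=\pi\}=\bigcap_j\{Y_j\in\Omega_j(\pi)\}.\tag{4}$$
In particular, the strips are independent given the transcript.

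For the next two lemmas, fix $j$, $p$ and the data outside strip $j$. Regard
$$V=(\Pi_{p-1},M_{j,p})$$
as a function of $Y_j$. Let $T^a\subset T_j$ be the union of the pixel columns whose offset satisfies $2^a\le d+1<2^{a+1}$. At most $n$ of these sets are nonempty, and $|T^a|\le2^{a+1}/N$.

**Lemma 10.** *Let $J$ be an interval of pixel rows with $|J|\le Cw$. If only the pixels in $T^a\times J$ vary, then $V$ takes at most $\exp(CPL^4\,b\,w/|T^a|)$ values.*

*Proof.* Define the *reach* of a cell of side $\ell$ and offset $d$ as $(d+1)\ell$. The cells it reads have reach at most $(d+2)\ell$. The recursion in Lemma 9 expands only cells with $d\ge L$, so it increases the reach by a total factor of at most $(1+1/L)^L<e$.

A message cell of side $\ell$ therefore uses only pixels of reach at most $11L\ell$. Pixels over $T^a$ have reach at least $|T^a|/2$. Consequently, for a given previous transcript, a message cell can depend on $T^a\times J$ only if $\ell\ge|T^a|/(22L)$.

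Such a cell also lies within vertical distance $CLw$ of $J$. Each map thus contains at most $8L\cdot CLw/\ell\le CL^3w/|T^a|$ of them. In each round, given the previous transcript, the message of strip $j$ takes at most $\exp(CL^4bw/|T^a|)$ values, and all other messages are determined. Multiply over the rounds. ∎

Write $V[\gamma]$ for the law of $V$ when the edge over $T_j$ is $\gamma$. Let $\mathcal S_m=\{i/(8m):0\le i<m\}$.

**Lemma 11.** *Let $1/N\le u\le U\le w$. Let $\gamma:T_j\to[\frac14,\frac34]$ be 1-Lipschitz and $\phi:T_j\to[0,u]$ be measurable. Put $\gamma_{z,s}(x)=\gamma(x)+z+s(x-jw)$, where $z$ and $s$ are independent and uniform on $[0,U]$ and $\mathcal S_m$. Then*
$$\mathbb E\,H^2\big(V[\gamma_{z,s}],V[\gamma_{z,s}+\phi]\big)\le(nL)^C\,\frac{wu^2}{\sigma^2U}\Big(\frac bm+m\log 2m\Big).$$

*Proof.* Choose an interval $J$ of pixel rows, with $|J|\le Cw$, that contains all values of $\gamma_{z,s}$ for $0\le z\le3U$ and $s\in\mathcal S_m$.

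*Step 1: reduction to one group of columns.* Add $\phi$ on the sets $T^a$ one at a time. By the triangle inequality, it suffices, at the cost of a factor $n^2$, to bound the contribution of one step. Fix $a$, and put $S=T^a\times J$ and $\ell=|T^a|$.

The two images in this step agree outside $S$. So their $H^2$ is at most the expected conditional $H^2$ given the other pixels of the strip. On those pixels, the image differs from the fixed image $\mathbf 1\{y<\min J\}$ by at most $\sqrt{w|J|}\le C\sigma/n$ in $L^2$. By Lemma 6 we may draw them from this fixed image, at the cost of a factor 2 and an additive $N^{-10}$.

Their law then no longer depends on $(z,s)$, so we may fix their values. Now $V$ is a function of the data $\sigma^{-1}f+Z$ on $S$, and Lemma 10 gives
$$\mathrm{Ent}(V)\le CPL^4bw/\ell.\tag{5}$$

*Step 2: coordinates adapted to each slope.* Let $K=\lceil U/u\rceil$. At the cost of a factor 2, take $z$ uniform on $[0,Ku]$. Write $z=z_0+tu$, fix $z_0\in[0,u)$, and let $t$ be uniform on $\{0,\dots,K-1\}$. For each $s$, define disjoint subsets of $S$:

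- $E^s_0$ lies below $\gamma_{z_0,s}$;
- $E^s_{2t+1}$ lies between $\gamma_{z_0+tu,s}$ and $\gamma_{z_0+tu,s}+\phi$;
- $E^s_{2t+2}$ lies between $\gamma_{z_0+tu,s}+\phi$ and $\gamma_{z_0+(t+1)u,s}$.

We must compare the images $\sum_{i\le2t}\mathbf 1_{E^s_i}$ and $\sum_{i\le2t+1}\mathbf 1_{E^s_i}$. Put
$$a_0^s=\frac{\mathbf 1_{E_0^s}}{\sqrt{2|S|}},\qquad a_i^s=\frac{\mathbf 1_{E_i^s}}{\sqrt{2\ell u}}\quad(i\ge1).$$
For fixed $s$, these functions are orthogonal and have squared norm at most $\frac12$. Take as reference law the one in which the data on $S$ are pure noise $Z$, and define
$$W_i^s=\langle Z,a_i^s\rangle+\sqrt{1-\|a_i^s\|^2}\;G_i^s,$$
where the $G_i^s$ are new independent standard Gaussians. Each $W^s$ is a standard Gaussian vector, and their joint covariance satisfies $\Gamma\succeq\frac12\mathrm{Id}$.

Computing covariances shows that $Z-\sum_iW_i^sa_i^s$ is independent of $W^s$. Hence, for $i\ge1$, adding $\mathbf 1_{E_i^s}$ to the image has the same effect on the data as shifting $W_i^s$ by
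$$\mu=\sqrt{2\ell u}/\sigma.$$
For $i=0$ the shift is $\sqrt{2|S|}/\sigma$. All the shifts together have norm at most $Cw/\sigma\le C/n$. In particular $K\mu^2\le1$.

*Step 3: averaging over positions.* Let $i=2t+1$. The two laws to be compared have the same shift in $W^s_{<i}$ and differ by the shift $\mu$ in $W_i^s$. Condition on $W_{<i}^s$, remove its shift by Lemma 6, and apply Lemma 7. This gives
$$H^2\le8\mu^2\,\mathsf I(V;W_i^s\mid W^s_{<i})+4\mu^4+N^{-10},$$
with the information computed under the reference law. By the chain rule,
$$\mathbb E_{t,s}H^2\le\frac{\mu^2}K\Big(\frac8m\sum_s\mathsf I(V;W^s)+4\Big)+N^{-10}.\tag{6}$$

*Step 4: averaging over slopes.* Let $s\ne s'$ and $i,i'\ge1$. After the area-preserving shear $y\mapsto y-\gamma(x)$, the sets $E_i^s$ and $E_{i'}^{s'}$ lie in straight bands of vertical thickness $u$ and slopes $s,s'$. Their intersection thus has area at most $u^2/|s-s'|$. Summed over $i,i'\ge1$, these areas are at most $K\ell u\le2\ell U$.

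By Bessel's inequality, the terms with $i=0$ or $i'=0$ contribute at most 1 to the next sum. Therefore
$$\sum_{i,i'}\langle a_i^s,a_{i'}^{s'}\rangle^2\le1+\frac{U}{2\ell|s-s'|}.$$
Summing over $s\neq s'$ gives $\|\Gamma-\mathrm{Id}\|_F^2\le C(w/\ell)m^2\log2m$. Lemma 8 and (5) now yield
$$\frac1m\sum_s\mathsf I(V;W^s)\le CPL^4\,\frac w\ell\Big(\frac bm+m\log2m\Big).$$
Insert this in (6) and use $\mu^2/K\le2\ell u^2/(\sigma^2U)$. The factor $\ell$ cancels. The additive errors are absorbed because $wu^2/(\sigma^2U)\ge N^{-2}$. ∎

### B.1. Proof

We use a standard two-point bound. Suppose a pixel has true value 0 under one of two equally likely hypotheses and 1 under the other. Then any estimate of it has mean squared error at least
$$(1-\mathrm{TV})/4,\tag{7}$$
where TV is the distance between the two laws of the information used.

Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to 1 on $[\frac14,\frac34]$. Let $\psi_I$ be its rescaling to an interval $I$.

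*The minimax floor.* Let $u=4\sigma^{r_\infty}\ge4/N$. Add to the edge $\frac12$ the bumps $u\psi_I$, independently with probability $\frac12$, on all dyadic intervals of length $h$. Take $h$ to be a sufficiently large constant times $u^{1/\alpha}$, up to a factor 2, so that the edge lies in $\mathcal G^\alpha$.

Switching one bump moves the mean by at most $\sqrt{uh}\le C\sigma$, so $1-\mathrm{TV}\ge c$. It flips at least $N^2uh/4$ whole pixels. By (7), every estimator satisfies the classical bound
$$\mathcal R(F)\ge c\,\sigma^{r_\infty}.\tag{8}$$
This proves the theorem when $P\ge\log_2n$, so assume (3).

*A nested prior.* Let $\Lambda=(nL)^{C_0}$, with $C_0$ to be chosen. For $1\le p\le P$, put
$$u_p=\Lambda^{-1}8^{-\alpha p}\sigma^{r_p}b^{-\lambda_p}.$$
By (3) and (8), it suffices to show $\mathcal R(F)\ge c2^{-P}u_P$, and we may assume $u_P\ge4\sigma^{r_\infty}$. In particular $\log b\le Cn$.

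Let $h_p$ be the least power of two that is at least $(nu_p)^{1/\alpha}$. Since $r_p$ and $\lambda_p$ increase with $p$,
$$u_p\le8^{-\alpha}u_{p-1},\qquad h_p\le h_{p-1}/4,\qquad 2u_1\le w,\qquad 4w\le h_P\le h_1\le\tfrac14 .$$
Let $\mathcal I_1$ contain all dyadic intervals of length $h_1$. Let $\mathcal I_p$ contain the dyadic intervals of length $h_p$ in the middle halves of the intervals of $\mathcal I_{p-1}$. Draw
$$g(x)=y_0+sx+\sum_{p=1}^P\sum_{I\in\mathcal I_p}\omega_Iu_p\psi_I(x)$$
with independent uniform coefficients. Here $y_0\in[\frac38,\frac12]$, and $s\in\mathcal S_m$ with $m=\lceil\sqrt b\rceil$. We take $\omega_I\in[0,1]$ for $p<P$ and $\omega_I\in\{0,1\}$ for $p=P$. The bumps contribute at most $CP/n$ to the derivative and to the Hölder seminorm, so $g\in\mathcal G^\alpha$.

Fix a chain $I_1\supset\dots\supset I_P$ with $I_p\in\mathcal I_p$, and fix all bump coefficients outside the chain. Write $\omega_0=(y_0,s)$ and $\omega_p=\omega_{I_p}$. Let $\omega^p$ denote $\omega=(\omega_0,\dots,\omega_P)$ with $\omega_p,\dots,\omega_P$ set to zero. With square brackets denoting laws, define
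$$\varepsilon_p=\sup_{\omega_p,\dots,\omega_P}\ \mathbb E_{\omega_0,\dots,\omega_{p-1}}\mathrm{TV}\big(\Pi_p[\omega],\Pi_p[\omega^p]\big).$$
We show that $\varepsilon_p$ is small, so that $p$ passes cannot detect the bump on $I_p$.

*The first pass.* The messages $M_{j,1}$ are independent, and only the $h_1/w$ strips over $I_1$ distinguish $\omega$ from $\omega^1$. Given $s$, the height $y_0+sjw$ has density at most 8 on $[\frac38,\frac58]$. Divide this range into intervals of length $w$, and apply Lemma 11 on each, with $U=w$ and $u=2u_1$. We obtain
$$\varepsilon_1^2\le(nL)^C\,\frac{h_1u_1^2\sqrt b}{\sigma^2w}\le\frac{(nL)^C}\Lambda .\tag{9}$$
The last step uses $w\ge\sigma/(2n)$ and $h_1u_1^2\le2nu_1^{1/\beta}\le2n\Lambda^{-1}\sigma^3b^{-1/2}$.

*Later passes.* Let $p\ge2$ and $\mathbb Q=\Pi_{p-1}[\omega^{p-1}]$. By (4), given $\Pi_{p-1}=\pi$, the new messages are independent. Call their laws $K_j^\omega(\pi)$. Replace both $\Pi_{p-1}[\omega]$ and $\Pi_{p-1}[\omega^p]$ by $\mathbb Q$. On average, each replacement costs at most $\varepsilon_{p-1}$, so
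$$\varepsilon_p\le2\varepsilon_{p-1}+\sup\Big(\sum_{T_j\subset I_p}\mathbb E\,\mathbb E_{\pi\sim\mathbb Q}\,H^2\big(K_j^{\omega^p}(\pi),K_j^{\omega}(\pi)\big)\Big)^{1/2}.\tag{10}$$
The supremum and the outer expectation are as in the definition of $\varepsilon_p$.

Consider one term. Generate $\pi$ from data drawn under $\omega^{p-1}$, and fix the data outside strip $j$. Their law does not depend on $\omega_{p-1}$.

Let $\gamma$ be the edge of $\omega^{p-1}$. Over $T_j$, the edge of $\omega^p$ is $\gamma+z$, where $z=\omega_{p-1}u_{p-1}$ is uniform on $[0,u_{p-1}]$. The edge of $\omega$ is $\gamma+z+\phi$, where $0\le\phi\le2u_p$ and $\phi$ does not depend on $z$.

Since $\sqrt{wu_{p-1}}\le\sigma/n$, Lemma 6 lets us draw $Y_j$ under $\omega^p$ instead. By (4), fixing the other strips does not change the conditional laws $K_j$. Hence (2) bounds the term by
$$8\,\mathbb E\,H^2\big(V[\gamma+z],V[\gamma+z+\phi]\big)+N^{-10}.$$
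Apply Lemma 11 with $m=1$, $U=u_{p-1}$ and $u=2u_p$. There are $h_p/w$ strips, so the sum in (10) is at most
$$(nL)^C\,\frac{h_pu_p^2\,b}{\sigma^2u_{p-1}}+N^{-9}\le\frac{(nL)^C}\Lambda+N^{-9}.$$
Here we used $h_pu_p^2\le2nu_p^{1/\beta}$, and $u_p^{1/\beta}\le\Lambda^{-1}\sigma^2u_{p-1}/b$. The latter follows from (1) and $1/\beta\ge2$.

Together with (9) and (3), this gives
$$\varepsilon_P\le2n\big((nL)^C/\Lambda+N^{-9}\big)^{1/2}.$$
The constant $C$ does not depend on $C_0$, so we can choose $C_0$ to make $\varepsilon_P\le\frac14$.

*The output.* Let $T_j$ lie in the middle half of $I_P$. By Lemma 9, the output on this strip depends only on $(\Pi_P,Y_j)$. Compare $\omega_P=0$ with $\omega_P=1$. The TV distance for $(\Pi_P,Y_j)$ is at most that for $\Pi_P$ plus the expected conditional distance for $Y_j$.

Fix the other strips and use (4) and (2) again. The conditional term is at most twice the distance between the two Gaussian laws of $Y_j$, hence at most $\sqrt{wu_P}/\sigma\le1/n$. The average total distance is therefore at most $\frac12$.

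In every pixel column of this strip, the two hypotheses differ in at least $Nu_P/2$ whole pixels. The middle halves of the intervals of $\mathcal I_P$ have total length $2^{-P}$. Apply (7), average over the fixed coefficients, and sum over the chains. This gives $\mathcal R(F)\ge2^{-P}u_P/16$. ∎

## C. Proof of Theorem 1, Part 1

Construct $\tilde F$ from $F$ as follows. Clip the input to $[-N^2,N^2]$, round every entry of every fine map to a multiple of $\eta=N^{-2}(2A)^{-L}$, and clip the output to $[0,1]$.

All entries are bounded by $2N^2(2A)^L$. So $\tilde F$ is a $b$-bit network with $b\le CqL\log_2(AN)$.

Input clipping occurs with probability less than $N^{-2}$. Otherwise, by induction, rounding changes the entries of $\xi^k$ by at most $(2A)^k\eta\le N^{-2}$. Output clipping cannot increase the loss. With (8), we get
$$\mathcal R(\tilde F)\le\mathcal R(F)+3N^{-2}\le2\mathcal R(F).$$
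Apply Theorem 5 to $\tilde F$ and use $\lambda_P<1$. ∎

## D. Proof of Theorem 1, Part 2

We first define an estimator and then realize it as a network. By using fewer passes if necessary, we may assume (3). The notation of Appendix B is no longer in force.

Write $\lceil x\rceil_2$ for the least power of two that is at least $x$. Set
$$\bar\sigma=\lceil n^3\sigma\rceil_2,\qquad\delta=\bar\sigma^{r_\infty},\qquad M=\lceil n^2\rceil_2,\qquad D=\lceil\alpha\rceil_2 .$$
Then $\delta^{1+1/\alpha}=\bar\sigma^2$ and $M/N\le2\delta/n$. Given a parameter $\bar q\ge1$, define $v_0=\bar\sigma\sqrt{\bar q}$ and
$$\rho_p=\big\lceil\max\{\delta,v_{p-1}/\bar q\}\big\rceil_2,\qquad v_p=(\bar\sigma^2\rho_p)^\beta,\qquad h_p=\lceil v_p^{1/\alpha}\rceil_2 .$$
For $p\ge1$ we have $\delta\le v_p\le\rho_p\le\bar\sigma$, so all three sequences are nonincreasing. Also $v_1\le\bar\sigma^{3\beta}=o(\bar\sigma)$ and $h_p\ge\bar\sigma^2/\delta$. Induction using (1) and $4^\beta\le2$ gives
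$$v_P\le2\max\{\delta,\ \bar\sigma^{r_P}\bar q^{-\lambda_P}\}.\tag{11}$$

Divide the pixel columns into $M$ *classes* according to their index modulo $M$. Different classes carry independent noise. Class 0 will locate the edge roughly, and each later estimation step will use a new class.

**Lemma 12.** *On an interval $I$, let $\phi$ be $g\in\mathcal G^\alpha$ minus a polynomial of degree less than $D$. Suppose $t_1,\dots,t_D$ are within $\varepsilon$ of the means of $\phi$ on the $D$ equal parts of $I$. Let $\hat\phi$ be the polynomial of degree less than $D$ with means $t_i$. Then, on $I$,*
$$|\phi-\hat\phi|+|I|\,|\phi'-\hat\phi'|\le C(|I|^\alpha+\varepsilon).$$

*Proof.* A polynomial with $D$ zero means has $D$ zeros, so $\hat\phi$ exists and is unique. The map from means to polynomials is linear, commutes with rescaling, and reproduces polynomials of degree less than $D$. The Taylor remainder of $g$ is at most $|I|^\alpha$, and its derivative is at most $|I|^{\alpha-1}$. The bound follows. ∎

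Call a cell of side $\ell\in[\bar\sigma,\frac18]$ *bright* if its class 0 average exceeds $\frac12$. Call it *active* if it is not bright and the cell below it is bright.

**Lemma 13.** *With probability at least $1-N^{-10}$, every column of such cells has exactly one active cell, and the bright cells are those below it. The bottom height $y^*$ of the active cell satisfies $|g-y^*|<2\ell$ across the column.*

*Proof.* A class 0 average has bias at most $CM/(N\ell)=o(1)$ and standard deviation $\sigma\sqrt M/\ell\le2/n^2$. With the stated probability, all such averages are within $\frac18$ of the true cell averages.

The true averages decrease from 1 to 0 up a column. Since $|g'|\le1$, at most two of them lie strictly between 0 and 1. If two do, then $g$ crosses their common boundary $y_1$, and they differ by the mean of $1-|g-y_1|/\ell$. This mean is at least $\frac12$. Brightness is therefore monotone.

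Finally, the active cell is not entirely below the edge, and the cell beneath it is not entirely above the edge. Since $g$ varies by at most $\ell$ across the column, $|g-y^*|<2\ell$. ∎

**Lemma 14.** *There is a constant $C_1\ge1$ for which the procedure in the proof has the following property. With probability at least $1-N^{-9}$, it produces for each $p\le P$ a function $g_p$ that is a polynomial of degree less than $D$ on every dyadic interval of length $h_p$, and satisfies there*
$$|g-g_p|+h_p|g'-g_p'|\le C_1v_p.\tag{12}$$

*Proof.* Put $g_0=0$. Pass $p$ estimates $\phi=g-g_{p-1}$. Write $\rho=\rho_p$ and
$$U=\begin{cases}\bar\sigma,&p=1,\\ \lceil C_1v_{p-1}\rceil_2,&p\ge2,\end{cases}\qquad k=\frac U\rho,\qquad \ell_0=\frac{\bar\sigma^2}U .$$
Then $k\ge1$ and $U\le\bar\sigma\le\ell_0\le h_p$. Allot $1+\log_2k$ new classes to the pass. The total number used is at most $1+P(n+1)\le M$.

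Divide $[0,1]$ into *slots* of length $\rho/D$ if $p=1$, and of length $\ell_0/D$ otherwise. Each slot contains a multiple of $M$ pixel columns. On a slot, $|\phi'|\le1$ and $\phi$ varies by at most $\rho$. For $p\ge2$ this follows from (12), since
$$\ell_0\,C_1v_{p-1}/h_{p-1}\le\bar\sigma^2/h_{p-1}\le\delta\le\rho .$$

Assign a pixel with center $(x,y)$ to *band* $\lfloor(y-g_{p-1}(x))/\rho\rfloor$. A *table of height $R$* over a dyadic interval stores the following for each slot:

- an integer $z$;
- for each allotted class and each band $z,\dots,z+R-1$, the sum of $Y$ over the corresponding pixels.

The table is *valid* if $(z+1)\rho\le\phi\le(z+R-1)\rho$ on every slot.

In one pixel column of a valid table, the quantity $z\rho+N^{-1}\sum Y$, summed over the stored bands, has mean $\phi(x)+O(1/N)$ and variance $NR\rho\sigma^2$. Average it over the columns of an unused class in a dyadic interval of length $\ell/D$, where $\ell_0\le\ell\le h_p$. This average is a linear function of the tables, and it is Gaussian given the classes used so far. Except with probability $2e^{-n^2/2}$, it differs from the mean of $\phi$ on that interval by at most
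$$n\sigma\sqrt{DMR\rho/\ell}+CM/N\le\frac Cn\Big(\bar\sigma\sqrt{R\rho/\ell}+\delta\Big).\tag{13}$$

*Initialization.* Over each interval of length $\ell_0$, form a table of height $8k$. Take $z=y^*/\rho-4k$ if $p=1$, and $z=-4k$ otherwise. It is valid by Lemma 13 or (12), respectively. It has $8Dk^2$ sums per class if $p=1$, and $8Dk$ otherwise. Both numbers are $O(\bar q)$.

*Refinement.* Suppose we have valid tables of height $R\ge8$ over intervals of length $\ell$, with
$$R\rho\ell=8\bar\sigma^2 .$$
This holds initially. It implies $\ell\le\bar\sigma^2/\delta\le h_p$ and $\ell^\alpha\le\rho$.

Using a new class, fit $\hat\phi$ on each interval by Lemma 12. By (13), its error is at most $C\rho+CR\rho/n$. Hence there is a power of two $R_0\ge8$, depending only on $\alpha$, such that for $R>R_0$,
$$|\phi-\hat\phi(x_c)|\le(R/4-2)\rho$$
on every slot with center $x_c$.

If $R>R_0$, let $z'$ be the nearest integer to $\hat\phi(x_c)/\rho-R/4$, clamped to $[z,z+R/2]$. Keep only the $R/2$ bands starting at $z'$. The unclamped window is valid by the last display, and clamping preserves validity because the old window was valid.

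Now join the tables of sibling intervals. This doubles $\ell$, while $R$ has been halved, so both $R\rho\ell$ and the number of sums per table are unchanged. After at most $\log_2k$ repetitions, $R\le R_0$.

*Final fit.* Use one more class to fit $\hat\phi$ on each interval of length $h_p$, and put $g_p=g_{p-1}+\hat\phi$. Since $\bar\sigma\sqrt{\rho/h_p}\le v_p$, the bound (13) is $o(v_p)$. Also $h_p^\alpha\le2^\alpha v_p$. Lemma 12 gives (12), with $C_1$ depending only on $\alpha$.

A union bound over the at most $N^C$ uses of (13), stopped at the first failure, completes the proof. ∎

### D.1. Proof

*Elementary operations.* A signed number is carried in two ReLU channels. For a sufficiently large $B=N^C$, define
$$\operatorname{step}(x)=(Bx)_+-(Bx-1)_+,$$
$$\operatorname{gate}(\chi,x)=\big(x-B(1-\chi)\big)_+-\big(-x-B(1-\chi)\big)_+ .$$
The first takes values in $[0,1]$ and is an exact threshold outside $(0,1/B)$. The second equals $\chi x$ when $\chi\in\{0,1\}$ and $|x|\le B$. Its modulus is at most $|x|$ for every $\chi\in[0,1]$. We treat thresholds as exact for now and justify this below.

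*Moving data.* The first $\log_2M$ poolings can isolate a class, by choosing left or right children according to its binary digits. Further pooling gives the class 0 cell averages, from which thresholds give the brightness and activity flags.

We store the data of a dyadic interval in the active cell of its column, and use gates to store zeros in the other cells. By Lemma 13, the active cells of a child and its parent are $O(1)$ cells apart. One pooling, $O(1)$ vertical convolutions and a gate therefore transfer the data of both children to the parent.

In the first pass, heights are stored relative to the cell that holds them. Moving the data then adds a constant times the transported flag, which is a linear operation.

*Encoder.* For $p=1$, the initial tables consist of sums over fixed rectangles. We form them by pooling, keep different rectangles in different channels, and gather them into the active cells of side $\ell_0$.

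For $p\ge2$, the input $Y$ arrives by a skipped connection. The previous pass supplies a pixel map $\zeta_{p-1}$, described below, whose thresholds identify the bands $-4k,\dots,4k-1$. We gate $Y$ by these $8k$ masks, pool the results, and gather them in the same way. Since $U\le\ell_0$, only $O(1)$ cells in each column contribute.

In a refinement step, the fit is linear and clamping is a ReLU operation. The binary digits of $z'-z$ are extracted by $O(\log R)$ successive thresholds. Each digit controls, through gates, a shift of the stored bands by a power of two. The step thus takes $O(n)$ layers, of width proportional to the table size.

After the last refinement, we retain only the $D$ averages needed by Lemma 12. Averaging adjacent pairs carries them up to cells of side $h_p$.

*Decoder.* For $p=1$, give each cell within four rows of the active cell the polynomial $g_1(x)-y$, expressed in its own coordinates. Give the other cells the constant $1$ if they are bright and $-1$ otherwise. For $p\ge2$, give the nearby cells $\hat\phi(x)$ and the others 0.

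Restricting a polynomial to four children is a transposed convolution. Repeat it down to the pixels and evaluate at their centers. For $p=1$ this defines $\zeta_1$. For $p\ge2$, add $\zeta_{p-1}$ through a skipped connection to obtain $\zeta_p$.

A pixel with $|y-g(x)|\le h_p$ received the polynomial in every pass so far. Hence $\zeta_p=g_p(x)-y$ there. At any other pixel, $\zeta_p$ is within $2PC_1v_1=o(h_p)$ of either $g(x)-y$ or its sign. It then has the correct sign and modulus at least $h_p/2>8\bar\sigma$. So thresholds of $\zeta_p$ identify exactly the bands needed in the next pass. The output of the network is $\operatorname{step}(\zeta_P)$.

*Exactness of the operations.* We may assume that all pixels have modulus at most $N^2$, since this fails with probability less than $N^{-10}$. All gate arguments are then at most $N^C$, with $C$ independent of $B$. This includes inactive cells, whose entries grow by at most a constant factor in each of the $O(n)$ shift stages and are then reset to zero.

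Apart from the distant pixels just discussed, every relevant threshold compares a class 0 average or a fitted value with one of at most $N^C$ numbers determined by the classes used earlier. Clamped endpoint values are at distance $\frac12$ from the rounding thresholds.

Given the earlier classes, each compared variable is Gaussian with standard deviation at least $N^{-C}$. For a fitted value, this holds because it combines $D$ independent averages with coefficients summing to one. Thus, for large enough $B$, the probability that any relevant threshold is inexact is at most $N^{-3}$.

*Size and risk.* The network has $O(n^2)$ layers per pass and weight bound $N^C$. Its width is at most $C\bar q(1+\log_2k)$, maximized over the passes. This is $O(n\bar q)$ in general and $O(1)$ when $\bar q=1$. For $q\ge C$, the choice $\bar q=\max\{1,q/(Cn)\}$ therefore gives width at most $q$.

The output always lies in $[0,1]$. With probability at least $1-N^{-2}$, it is correct at every pixel farther than $C(v_P+1/N)$ from the edge. By (11),
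$$\mathcal R(F)\le Cv_P\le n^C\Delta(P,q).\qquad∎$$

## E. Proof of Corollaries 2–4

For Corollary 2, the maps with cells of side less than $\sigma$ have at most $q=n^2(N\sigma)^\theta$ channels. Since $r_\infty-r_1=2\lambda_1(r_\infty-1)$, at the critical resolution we have
$$\Delta(1,q)\approx\sigma^{\,r_1+\frac\theta2(r_\infty-r_1)}.$$
Part 1 of Theorem 1 gives the lower bound.

For the upper bound, use Appendix D with $P=1$ and $\bar q=(N\bar\sigma)^\theta$. Since $\rho_1\ge\bar\sigma/\sqrt{\bar q}$, a map with cells of side $\ell=2^l/N$ has at most
$$Cn\max\{1,\ \bar q\min(1,\ell/\bar\sigma)^2\}\le Cn\,2^{\theta l}$$
channels, as required.

Corollary 3 follows from Theorem 1, because $\Delta(P,\sigma^{-\gamma})=\sigma^{\min\{r_\infty,\ r_P+\lambda_P\gamma\}}$.

For Corollary 4, first quantize the network as in Appendix C. Without skipped connections, the output is a function of a coarse map of the first encoder. By Lemma 9, that map is determined by $\Pi_1$. The proof of Theorem 5 uses the output only through its dependence on $(\Pi_P,Y_j)$, so it applies with $P=1$. The matching upper bound is the one-pass network of Appendix D, which has no skipped connections and reaches cells of side $h_1\ge\sigma$. ∎
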